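# Which Families of Parameters Can Be Estimated from One Differentially Private Release?

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator publishes one differentially private summary of an i.i.d. sample. An analyst then uses it to estimate, with constant success probability, one parameter out of a large family. We determine how many records this requires, up to polynomial factors and a factor 3 in accuracy. The result covers every statistical model and every countable family of parameters with values in separable metric spaces. It involves two quantities that make no reference to privacy: the number $s$ of records needed to estimate all the parameters simultaneously, and the length $b$ of a randomized sketch of the true distribution from which each parameter can be recovered individually. Under $\alpha$-differential privacy with $\alpha\le 1$, $O(sb^2\log^2(2b)/\alpha)$ records suffice. Conversely, any release from $n$ records forces $s=O(n+\alpha^2n^2)$ and $b=O(1+\alpha n)$. A parallel result holds for approximate privacy on countable sample spaces. We apply the theory to M-estimators on unbounded domains, and give a family for which every release computed from a histogram with public, data-independent cells needs exponentially more records than the best release. The algorithms are not computationally efficient in general.

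## 1 Introduction

The holder of a sensitive data set seldom knows which analyses will be run on it. It is therefore useful to publish a single differentially private summary and let each user choose an estimator afterwards. Lei [1] showed that a histogram with Laplace noise serves this purpose for M-estimators with smooth convex contrast functions on $[0,1]^d$, at the rate $n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}$. That paper closes by pointing to a trade-off between privacy and the range of analyses that a release allows. It also asks about higher dimensions and about the limits of perturbed histograms.

The guarantee in [1] has a feature that makes this trade-off hard to describe. Each analysis succeeds with high probability, but all analyses need not succeed together. General results on private release mostly ask for simultaneous success. Under pure differential privacy this requires a finite net for the set of possible answer sequences. The weaker guarantee needs no such net, and there may be no output that is correct for all analyses.

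In this work we describe the trade-off for any model and any countable family of parameters. The parameters need not be linear, smooth, or defined by a convex problem. Up to polynomial factors in the sample size and a factor 3 in accuracy, one purely private release exists exactly when two non-private tasks can be solved. The first is to estimate the whole family from data. The second is to compress a *known* distribution into a short random message that answers any one analysis. The two solutions may be unrelated to each other. For approximate privacy on a countable sample space, the same statement holds when the message length is measured relative to a sample.

The main ingredient is an algorithm that combines the two solutions into a private one. It treats the *law* of the message as an unknown density, estimates that density by a convex M-estimator, and samples from it privately. One consequence concerns bounded densities on $\mathbf R^d$ with unrestricted support. There a single release supports M-estimation with bounded integrable contrast functions of finite pseudo-dimension, at a cost polylogarithmic in their integral. We also construct a family of $\Delta$-point events whose probabilities can be released from $(\log\Delta)^{2+o(1)}/\alpha$ records. For this family, any release computed from a histogram with public, data-independent cells needs order $\sqrt\Delta/\alpha$ records.

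### 1.1 Related Work

Simultaneous release of linear queries has been studied on finite universes [3, 4, 5], for Littlestone classes under approximate privacy [6], and for smooth functions on a cube [7]. Guarantees for one query at a time appear in [1, 8, 9], for particular families of queries.

Our closest precedents concern private classification. Its sample complexity under pure privacy is characterized by the representation dimension [10], and equivalently by one-way communication complexity [11]; see also [12]. In classification each candidate output can be scored on the data, so the exponential mechanism [13] selects a good one. The same is true of a parameter set with a finite net, through subsample-and-aggregate [14]. Here accuracy is a property of the distribution of the output, and selection among individual candidates does not apply.

Algorithms whose output law barely depends on the sample can be made approximately private [15, 16]. Conversely, private algorithms acquire this property after a quadratic increase in sample size [16, 17]. The necessity halves of our theorems follow these known ideas, and we include short proofs. The new part is sufficiency, where no stability of the sketch is assumed.

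Our proofs use the stability of regularized empirical minimizers [18]. Private sampling is studied in [19], and [20] builds an approximately private sampler from a non-private density estimator. Averaging clipped log-probabilities is used in [21], and repeatedly shrinking a clipping range is used in [22]. Algorithm 1 combines these last two devices.

## 2 Preliminaries

Sample spaces and output spaces are standard Borel. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence, so that Pinsker's inequality reads $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### 2.1 Definition of Privacy

Two databases in $\mathcal X^n$ are neighbors if they differ in one record.

**Definition 1** (Differential privacy [2]). A randomized map $T$ is $(\alpha,\delta)$-differentially private if
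$$\Pr(T(D)\in A)\le e^{\alpha}\Pr(T(D')\in A)+\delta$$
for all neighbors $D,D'$ and all measurable $A$. When $\delta=0$ it is called $\alpha$-differentially private, or purely private.

Throughout, $0<\alpha\le1$, so that $e^\alpha-1\le2\alpha$.

### 2.2 Families of Parameters

Let $\mathcal P$ be a set of distributions on $\mathcal X$. For each $j$ in a countable set of *analyses*, let $\theta_j$ map $\mathcal P$ into a separable metric space $(\Theta_j,d_j)$. For an M-estimator with contrast function $m_j$, one may take $\theta_j(P)=\arg\min_\theta\int m_j(x,\theta)\,dP$. One may also take the risk function itself.

A *decoder* for analysis $j$ is a measurable map $\psi_j$ from an output space $\mathcal Y$ to $\Theta_j$. Given decoders, a law $W$ on $\mathcal Y$ is *$(\eta,\beta)$-good for $P$* if
$$\sup_j\,W\{y:d_j(\psi_j(y),\theta_j(P))>\eta\}\le\beta. \tag{1}$$

**Definition 2** (Release). A release from $n$ records with accuracy $\eta$ is a randomized map $T:\mathcal X^n\to\mathcal Y$, together with decoders, such that for every $P\in\mathcal P$ the law $T_P$ of $T(D)$, $D\sim P^n$, is $(\eta,1/4)$-good for $P$.

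As in [1], the supremum in (1) is outside the probability.

### 2.3 Sketches

**Definition 3** (Sketch). A sketch of integer length $b\ge1$ and accuracy $\eta$ consists of an output space, decoders, a probability measure $\nu$, and laws $(W_P)_{P\in\mathcal P}$ such that each $W_P$ is $(\eta,0.01)$-good for $P$ and $W_P\le2^b\nu$.

The length is essentially a number of bits. Suppose a sender knows $P$, shares a random seed with the analyst, and transmits $b$ bits. The pair (seed, message) has law at most $2^b\nu$, where $\nu$ is the law of the seed with an independent uniform message. Conversely, given a sketch, put $2^{b+3}$ draws from $\nu$ in the seed and send the index of the first one accepted by rejection sampling. This reproduces $W_P$ except with probability $e^{-8}$.

For example, the parameters $P(\{j\})$, $j\in\mathbf N$, admit no finite net at small scales. They do have a finite sketch: draw $O(\eta^{-2})$ points from $P$ and hash each to $O(1/\eta)$ values.

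## 3 Differentially private release of a family of estimators

Consider two conditions at a given accuracy $\eta>0$.

(A1) There are measurable estimators $\hat\theta_j:\mathcal X^s\to\Theta_j$ such that, for every $P\in\mathcal P$ and $S\sim P^s$, with probability at least $0.99$ we have $d_j(\hat\theta_j(S),\theta_j(P))\le\eta$ for all $j$.

(A2) There is a sketch of length $b$ and accuracy $\eta$.

Condition (A1) is a statistical requirement with no limit on the size of the output. For M-estimators it usually follows from a uniform law of large numbers. Condition (A2) involves no data. It depends only on the set of sequences $(\theta_j(P))_j$, and $W_P$ may vary with $P$ in an arbitrary way.

Our main result is the following.

**Theorem 4.**

*(i) If (A1) and (A2) hold at accuracy $\eta$, then there is an $\alpha$-differentially private release with accuracy $3\eta$ from*
$$n\le C\,s\,b^2\log^2(2b)/\alpha \tag{2}$$
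*records.*

*(ii) If there is an $\alpha$-differentially private release with accuracy $\eta$ from $n$ records, then (A1) and (A2) hold at accuracy $3\eta$, with $s\le C(n+\alpha^2n^2)$ and $b\le1+58\alpha n$.*

Part (i) is proved in Section 3.1 and part (ii) in Section 3.2. The idea behind (i) is that the good laws for $P$ form a convex set, and a block of $s$ records can test approximate membership in it. The law $W_P$ itself may be impossible to estimate. However, its existence implies that a penalized maximum entropy law $p^*$ is also good, and $p^*$ can be estimated from $O(b^2)$ blocks. It then remains to sample from $p^*$ privately without paying another factor $b$.

### 3.1 Algorithm based on maximum entropy fits

Assume (A1) and (A2), and keep the decoders of the sketch. Densities and integrals refer to $\nu$. Put
$$\mathcal K=\Big\{p:\int p=1,\ 0.01\le p\le2^b\Big\},\qquad B=\log(100\cdot2^b),\qquad\lambda=100B,\qquad\Lambda=\lambda^2/2 .$$
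On $\mathcal K$, the functional $H(p)=\int p\log p$ is $L^1$-continuous and takes values in $[0,B]$. For a block $S\in\mathcal X^s$, define the contrast function
$$\ell(p,S)=\sup_j\int p(y)\,\mathbf 1\{d_j(\psi_j(y),\hat\theta_j(S))>2\eta\}\,d\nu(y). \tag{3}$$
It is convex in $p$, lies in $[0,1]$, and satisfies $|\ell(p,S)-\ell(q,S)|\le\mathrm{TV}(p,q)$.

Let $L(p)=E\,\ell(p,S)$ for $S\sim P^s$, and let $\hat L(p)$ be the average of $\ell(p,S_i)$ over $k$ blocks. Define
$$p^*=\arg\min_{\mathcal K}(\lambda L+H),\qquad\hat p=\arg\min_{\mathcal K}(\lambda\hat L+H). \tag{4}$$
We call $\hat p$ a *fit from $k$ blocks*.

**Lemma 5.** *The minimizers in (4) exist and are unique. The density $p^*$ is $(3\eta,0.05)$-good for $P$. For every $k\ge1$, a fit from $k$ independent blocks satisfies*
$$E\,\mathrm{KL}(p^*\|\hat p)\le\Lambda/k. \tag{5}$$

*Proof.* Let $G$ be $\lambda L$ or $\lambda\hat L$. By Pinsker's inequality,
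$$\tfrac12H(p)+\tfrac12H(q)-H\big(\tfrac{p+q}2\big)\ge\tfrac12\mathrm{TV}(p,q)^2 .$$
Thus every minimizing sequence of $G+H$ is Cauchy in $L^1$, and there is a unique minimizer $p_G$. It is a limit of near-minimizers chosen from a countable dense subset of $\mathcal K$, so $\hat p$ is measurable in the data.

For $q\in\mathcal K$, compare $p_G$ with $p_G+t(q-p_G)$ and let $t\downarrow0$. Convexity of $G$ gives $G(q)-G(p_G)\ge-\int(q-p_G)\log p_G$. Adding $H(q)-H(p_G)$ yields
$$(G+H)(q)-(G+H)(p_G)\ge\mathrm{KL}(q\|p_G). \tag{6}$$

Let $w$ be the density of $W_P$ and put $w'=0.99w+0.01\in\mathcal K$. On the event in (A1), the triangle inequality gives $\ell(w,S)\le0.01$. Hence $L(w')\le0.03$, and so $L(p^*)\le L(w')+B/\lambda\le0.04$. On the same event, $\ell(p^*,S)$ is at least the $p^*$-probability that $d_j(\psi_j,\theta_j(P))>3\eta$, for every $j$. That probability is therefore at most $0.04/0.99<0.05$.

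For (5) we use the stability argument of [18]. Let $\hat p'$ be the fit obtained when $S_i$ is replaced by an independent copy. Apply (6) to both objectives and add the results:
$$4\,\mathrm{TV}(\hat p,\hat p')^2\le\mathrm{KL}(\hat p\|\hat p')+\mathrm{KL}(\hat p'\|\hat p)\le\frac{2\lambda}k\mathrm{TV}(\hat p,\hat p').$$
So $\mathrm{TV}(\hat p,\hat p')\le\lambda/(2k)$. Since $\hat p'$ has the law of $\hat p$ and is independent of $S_i$,
$$E[L(\hat p)-\hat L(\hat p)]=E[\ell(\hat p',S_i)-\ell(\hat p,S_i)]\le\lambda/(2k).$$
Finally, (6) and the minimality of $p^*$ give
$$E\,\mathrm{KL}(p^*\|\hat p)\le(\lambda L+H)(p^*)-E(\lambda\hat L+H)(\hat p)\le\lambda E[L(\hat p)-\hat L(\hat p)]\le\Lambda/k.\qquad\square$$

A draw from $\hat p$ need not be private, because one record can change $\hat p(y)$ by a large factor at some $y$. We therefore first build an envelope for $p^*$ that is stable at every $y$. Early rounds make large corrections using many rough fits. Later rounds make small corrections using a few accurate fits.

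Set $R=\lceil\log_2B\rceil$, $\kappa=1/(100(R+1))$, and $c_t=2^{R+2-t}$ for $1\le t\le R+1$.

**Algorithm 1 (Release using maximum entropy fits)**

Input: the data in blocks of $s$ records, and $\alpha$. No block is used in more than one fit.

1. Let $q_0\equiv1$.
2. For $t=1,\dots,R$, compute $r_t=\lceil2c_t/\alpha\rceil$ fits $\hat p_{t,i}$, each from $k_t=\lceil200R\Lambda/c_{t+1}\rceil$ blocks. Define pointwise
$$\log q_t=\frac1{r_t}\sum_{i=1}^{r_t}\operatorname{median}\{\log q_{t-1},\ \log\hat p_{t,i},\ \log q_{t-1}+c_t\}. \tag{7}$$
3. Compute $r=\lceil16/(\kappa\alpha)\rceil$ fits $\hat p_i$, each from $\lceil50\Lambda\rceil$ blocks. Let
$$\bar q=\kappa q_R+\frac1r\sum_{i=1}^r\min(\hat p_i,8q_R).$$
4. Output one draw from the density $\pi=\bar q/\int\bar q$.

**Theorem 6** (Privacy and utility of Algorithm 1). *Under (A1) and (A2), Algorithm 1 is $\alpha$-differentially private, its sample size satisfies (2), and $E\,\mathrm{TV}(\pi,p^*)\le0.12$.*

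*Proof. Privacy.* A record enters only one fit. Suppose first that this fit belongs to round $t$. Then $q_{t-1}$ is unchanged, and $\log q_t$ changes by at most $c_t/r_t\le\alpha/2$ at every point. The map $u\mapsto\operatorname{median}\{u,v,u+c\}$ is 1-Lipschitz, so the same bound holds for $\log q_R$. Each term of $\bar q$ then changes by a factor of at most $e^{\alpha/2}$.

If the fit belongs to Step 3, then $q_R$ is unchanged and $\bar q$ changes by at most $8q_R/r\le(\alpha/2)\kappa q_R$. Since $\bar q\ge\kappa q_R$, the factor is again at most $e^{\alpha/2}$. In both cases, normalization contributes at most one more factor $e^{\alpha/2}$.

*Sample size.* Since $c_{t+1}\le2B\le\Lambda$, we have $k_t\le400R\Lambda/c_{t+1}$. Also $r_t\le3c_t/\alpha$. Each round therefore uses at most $2400R\Lambda/\alpha$ blocks. Step 3 uses at most $CR\Lambda/\alpha$ blocks. The total is at most $CR^2\Lambda/\alpha$ blocks, which gives (2).

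*Utility.* Put $Z_t=r_t^{-1}\sum_i(\log(p^*/\hat p_{t,i}))_+$. Let $G$ be the set of $y$ at which $Z_t\le c_{t+1}$ for all $t\le R$. We claim that on $G$,
$$\log p^*\le\log q_t+c_{t+1}\qquad(0\le t\le R).$$
For $t=0$ this holds because $\log p^*\le B\le c_1$. If it holds for $t-1$, then the $i$th median in (7) is at least $\min(\log\hat p_{t,i},\log p^*)$. Hence $\log q_t\ge\log p^*-Z_t$, which proves the claim. In particular $p^*\le e^2q_R\le8q_R$ on $G$.

With $u=\log(p^*/\hat p)$, we have
$$\int p^*(u-1)_+\le\int p^*(u-1+e^{-u})=\mathrm{KL}(p^*\|\hat p).$$
By convexity and (5), $E\int p^*(Z_t-1)_+\le\Lambda/k_t$. Since $c_{t+1}-1\ge c_{t+1}/2$, Markov's inequality gives
$$E\int_{G^c}p^*\le\sum_{t=1}^R\frac{2\Lambda}{k_tc_{t+1}}\le0.01 .$$

The arithmetic-geometric mean inequality gives $q_t\le q_{t-1}+r_t^{-1}\sum_i\hat p_{t,i}$. Thus $\int q_R\le R+1$ and $\int\bar q\le1.01$. It follows that on $G$,
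$$\min(\pi,p^*)\ge\frac1{1.01\,r}\sum_{i=1}^r\min(\hat p_i,p^*).$$
By (5) and Pinsker's inequality, $E\,\mathrm{TV}(\hat p_i,p^*)\le0.1$. Therefore
$$1-E\,\mathrm{TV}(\pi,p^*)=E\int\min(\pi,p^*)\ge\frac{1-0.1-0.01}{1.01}>0.88.\qquad\square$$

By Lemma 5 and Theorem 6, the law of the output is $(3\eta,0.17)$-good for $P$. This proves Theorem 4(i).

### 3.2 Necessity of the conditions

The next lemma is a version of the fact that privacy implies perfect generalization [16, 17].

**Lemma 7.** *Let $Z=(Z_1,\dots,Z_r)$ have independent coordinates, and let $\mu_z$ be a Markov kernel. Suppose that $\mu_z(A)\le(1+\tau)\mu_{z'}(A)+\delta'$ for all $A$ whenever $z,z'$ differ in one coordinate. Then*
$$E\,\mathrm{TV}(\mu_Z,E\mu_Z)\le2\tau\sqrt r+2r\delta'.$$

*Proof.* We may assume $2\tau\sqrt r\le1$. By passing to an increasing sequence of finite partitions that generates the $\sigma$-field, we may also assume that the output space is finite.

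Write $E_k$ for expectation given $Z_1,\dots,Z_k$, and let $f_k=E_k\mu_Z$. Averaging the hypothesis shows that it holds between $f_k$ and $f_{k-1}$, in both directions. Hence
$$\sum_y\big(|f_k(y)-f_{k-1}(y)|-\tau f_{k-1}(y)\big)_+\le2\delta'.$$
Let $\zeta_k$ be $f_k/f_{k-1}-1$ clipped to $[-\tau,\tau]$, with $\zeta_k=0$ where $f_{k-1}=0$. Then $e_k=f_k-f_{k-1}(1+\zeta_k)$ has $\|e_k\|_1\le2\delta'$. With $\xi_k=\zeta_k-E_{k-1}\zeta_k$, we get
$$f_k=f_{k-1}(1+\xi_k)+e_k-E_{k-1}e_k .$$
The factor $1+\xi_k$ is nonnegative, with conditional mean 1 and conditional variance at most $\tau^2$. So $g_k=f_0\prod_{i\le k}(1+\xi_i)$ satisfies $E\|f_k-g_k\|_1\le4k\delta'$ by induction. Also
$$E\|g_r-f_0\|_1\le\sqrt{(1+\tau^2)^r-1}\le\tau\sqrt{2r}.$$
Add the two bounds and divide by 2. $\square$

**Lemma 8.** *Let $T$ be an $(\alpha,\delta)$-differentially private release from $n$ records with accuracy $\eta$, where $n\delta\le10^{-4}$. For some $s\le C(n+\alpha^2n^2)$, there is a kernel $(\mu_S)_{S\in\mathcal X^s}$ with $E\,\mathrm{TV}(\mu_S,T_P)\le1/4000$ for all $P\in\mathcal P$. Moreover, (A1) holds at accuracy $3\eta$ with this $s$.*

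*Proof.* Take $s=n+1+\lceil(80000\,\alpha n)^2\rceil$. Let $\mu_S$ be the law of $T$ applied to the records of $S$ at a random ordered tuple of $n$ distinct positions. Then $E\mu_S=T_P$.

Let $S,S'$ differ at position $i$, and fix an event $A$. Let $a$ be its probability given that position $i$ is not used. Let $c,c'$ be its probabilities under $S,S'$ given that the position is used. Swapping $i$ with a random unused position shows that $c\le e^\alpha a+\delta$, and also $c\le e^\alpha c'+\delta$. Therefore
$$\mu_S(A)-\mu_{S'}(A)=\frac ns(c-c')\le\frac ns\big(2\alpha\min(a,c')+\delta\big)\le\frac{2\alpha n}s\mu_{S'}(A)+\frac{n\delta}s .$$
Lemma 7 gives $E\,\mathrm{TV}(\mu_S,T_P)\le4\alpha n/\sqrt s+2n\delta\le1/4000$.

Fix a dense sequence in each $\Theta_j$. Let $\hat\theta_j(S)$ be its first point $u$ with $\mu_S\{d_j(\psi_j,u)\le2\eta\}>1/2$, or a default value if there is none. With probability at least $0.999$ we have $\mathrm{TV}(\mu_S,T_P)<1/4$. On this event, $\mu_S\{d_j(\psi_j,\theta_j(P))\le\eta\}>1/2$ for every $j$. So the point $u$ exists, and the two sets of mass greater than $1/2$ intersect. Hence $d_j(\hat\theta_j(S),\theta_j(P))\le3\eta$ for every $j$. $\square$

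*Proof of Theorem 4(ii).* Lemma 8 gives (A1). For (A2), take $W_P=T_P^{\otimes40}$. To decode analysis $j$, compute the 40 answers and return the first one that lies within $2\eta$ of more than half of them, or a default value if there is none. By Hoeffding's inequality, more than half of the answers are within $\eta$ of $\theta_j(P)$, except with probability $e^{-5}<0.01$. In that case the rule returns an answer within $3\eta$.

Let $\nu_0$ be the law of $T$ on any fixed database. Applying privacy $n$ times gives $W_P\le e^{40\alpha n}\nu_0^{\otimes40}$, and $40/\log2<58$. $\square$

*Remark 9.* The square in part (ii) cannot be removed. For the probabilities of all subsets of a $K$-point space at a small constant accuracy, the perturbed histogram needs $O(\sqrt K/\alpha)$ records. Condition (A1) amounts to estimation in total variation, which needs order $K$ records.

The product of $s$ and $b$ in part (i) is also needed. Let $P_z=(1-1/s)\delta_0+\delta_z/s$ for $1\le z\le2^b$, and estimate $z$ exactly. Then (A1) holds with $5s$ records, and (A2) holds with length $b$. Changing the law of one record at a time gives $T_{P_z}\le(1+2\alpha/s)^nT_{\delta_0}$. Summing over the $2^b$ disjoint success events yields $\frac34 2^b\le e^{2\alpha n/s}$, so $n\ge sb/(5\alpha)$.

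### 3.3 Approximate differential privacy

When $\delta>0$, a sketch of finite length is no longer necessary. It is enough for the dominating measure to depend on a sample.

(B) There are decoders, laws $W_P$ that are $(\eta,0.01)$-good for $P$, and probability measures $(V_S)_{S\in\mathcal X^s}$, such that for every $P\in\mathcal P$ and $S\sim P^s$,
$$E\sup_A\big[W_P(A)-2^bV_S(A)\big]\le0.01 .$$

By rejection sampling, this means that about $b$ bits convey a draw from $W_P$ to someone who holds $s$ records. The analyst still sees only the draw. Condition (B) is a distributional analogue of list global stability [15].

**Theorem 10.** *Suppose that $\mathcal X$ is countable and $0<\delta<1$.*

*(i) If (A1) and (B) hold at accuracy $\eta$, with the same $s$ and with $b\ge1$, then there is an $(\alpha,\delta)$-differentially private release with accuracy $3\eta$ from $Csb^2\log(2/\delta)/\alpha$ records.*

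*(ii) If there is an $(\alpha,\delta)$-differentially private release with accuracy $\eta$ from $n$ records, and $n\delta\le10^{-4}$, then (A1) and (B) hold at accuracy $3\eta$, with $b=1$ and $s\le C(n+\alpha^2n^2)$.*

*Proof.* For (ii), use Lemma 8 with $W_P=T_P^{\otimes40}$, $V_S=\mu_S^{\otimes40}$, and the decoders from the proof of Theorem 4(ii). Then $E\,\mathrm{TV}(W_P,V_S)\le40/4000$.

For (i), there is no fixed reference measure for the entropy, so each block supplies part of the penalty.

*The objective.* Choose a probability measure $\nu$ that dominates the countably many $V_S$, and write $v_S$ for their densities. Put $\gamma=100(b+1)$. For $t>0$, let
$$g(t,v)=\min\{\log(1+t/v),\,3\gamma\},\qquad g(t,0)=3\gamma .$$
For $p\ge0$ with $\int p\le1$, and with $\ell$ as in (3), define
$$F(p,S)=\int\!\!\int_0^{p(y)}g(t,v_S(y))\,dt\,d\nu(y)+\gamma\,\ell(p,S)+\gamma\Big(1-\int p\Big).$$
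This is convex in $p$ and $3\gamma$-Lipschitz in $L^1$.

*Quadratic growth.* Let $Q$ be any law of $S$, empirical or not, and let $F_Q=E_QF(\cdot,S)$. We claim that $F_Q$ has a minimizer $p_Q$, and that for all $p$,
$$F_Q(p)-F_Q(p_Q)\ge\|p-p_Q\|_1^2/96. \tag{8}$$
Write $\bar g(t,y)=E_Qg(t,v_S(y))$ and $\bar v=E_Qv_S$. Let $u(y)$ be the supremum of the $t>0$ with $\bar g(t,y)\le3\gamma/2$, or 0 if there are none. Since $\ell$ is nondecreasing in $p$,
$$F_Q(p)\ge F_Q(p\wedge u)+\tfrac\gamma2\|p-p\wedge u\|_1. \tag{9}$$
For $0<t<u(y)$, Markov's inequality gives $Q\{g(t,v_S(y))<3\gamma\}\ge1/2$. By the Cauchy–Schwarz inequality, the right derivative of $\bar g$ then satisfies
$$\partial_t\bar g=E_Q\frac{\mathbf 1\{g<3\gamma\}}{v_S+t}\ge\frac1{4(\bar v+t)} .$$
Consequently, for $p,q\le u$,
$$\tfrac12F_Q(p)+\tfrac12F_Q(q)-F_Q\big(\tfrac{p+q}2\big)\ge\int\frac{(p-q)^2}{32(\bar v+p+q)}\ge\frac{\|p-q\|_1^2}{96}.$$
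As in Lemma 5, a minimizer $p_Q$ over $\{p\le u\}$ exists. On that set, the last display gives $F_Q(q)-F_Q(p_Q)\ge\|q-p_Q\|_1^2/48$. Combining this with (9) and $\|p-p\wedge u\|_1\le1$ proves (8).

*Estimating a good law.* Let $p^*$ be the minimizer for $Q=P^s$. Let $w$ be the density of the absolutely continuous part of $W_P$. Condition (B) says that
$$1-\int w+E\int(w-2^bv_S)_+\le0.01 .$$
Also $E\ell(w,S)\le0.02$, and $g(t,v)\le b+1$ for $0<t\le2^bv$. Hence $EF(w,S)\le0.06\gamma$, and so $E\ell(p^*,S)+1-\int p^*\le0.06$.

Complete every sub-probability density to a probability law by placing the missing mass at a new point $\perp$, where the decoders take default values. As in Lemma 5, the completed $p^*$ is $(3\eta,0.07)$-good.

Let $\hat p$ minimize the average of $F$ over $k$ blocks. By (8) and the Lipschitz bound, replacing one block moves $\hat p$ by at most $288\gamma/k$ in $L^1$. The replacement argument of Lemma 5 bounds the expected excess population objective of $\hat p$ by $864\gamma^2/k$. By (8), taking $k=\lceil C\gamma^2\rceil$ ensures $E\|\hat p-p^*\|_1\le0.005$.

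*Private sampling.* This step follows [15, 16]. Take a Poisson process of triples $(y,z,t)$ on $(\mathcal Y\cup\{\perp\})\times\mathbf R_+^2$, with intensity $(\nu+\delta_\perp)\otimes dz\otimes dt$. For a density $p$, let $Y(p)$ be the first coordinate of the point with least $t$ among those with $z\le p(y)$. Then $Y(p)\sim p$, and
$$\Pr\big(Y(p)=Y(q)\big)\ge\frac{\int p\wedge q}{\int p\vee q}\ge1-2\,\mathrm{TV}(p,q).$$

Compute $r=\lceil C\log(2/\delta)/\alpha\rceil$ fits on disjoint data, and put $Y_i=Y(\hat p_i)$ using one common process. Let $m$ be the largest multiplicity among the $Y_i$. Output a most frequent value if $m$ plus Laplace noise of scale $1/\alpha$ exceeds $2r/3$. Otherwise output $\perp$.

Fix the process. The threshold test is $\alpha$-private, because one record changes $m$ by at most 1. If two neighbors select different most frequent values, then $m\le r/2+1$ for both, and each passes the test with probability at most $\delta$. This proves privacy.

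By Markov's inequality, with probability at least $0.96$, at least $3r/4$ of the $Y_i$ equal $Y(p^*)$. The test then passes with probability at least $0.99$. The output law is therefore $(3\eta,0.12)$-good. $\square$

## 4 Beyond Histograms

### 4.1 M-estimators with integrable contrast functions

Many robust M-estimators minimize the average of $-g_\theta$, where $g_\theta$ is a bounded function that decays away from a location. Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$, and let $\mathcal P$ consist of all laws with $\mu$-density at most 1. Let $\mathcal G$ be a countable class of measurable functions into $[0,1]$. Suppose its pseudo-dimension is at most $v$ and $\int g\,d\mu\le V$ for all $g\in\mathcal G$, where $v,V\ge1$.

An analysis chooses at most $M$ functions $g_\theta\in\mathcal G$. Its parameter is the risk vector $(-\int g_\theta\,dP)_\theta$, with the maximum norm.

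**Corollary 11.** *For $0<\eta\le1$, this family has an $\alpha$-differentially private release with accuracy $6\eta$ from $Cv\,b^2\log^2(2b)/(\alpha\eta^2)$ records, where*
$$b=\lceil C\eta^{-2}\log(2M)\log(2V/\eta)\rceil .$$
*For each analysis, minimizing the decoded risk vector gives excess risk at most $12\eta$ with probability at least $3/4$.*

*Proof.* Empirical means from $s$ records have expected uniform error at most $C\sqrt{v/s}$ over $\mathcal G$ [23, Theorems 2.6.7 and 2.14.1]. So (A1) holds with $s\le Cv/\eta^2$.

For the sketch, we hide a record among decoys. Put $\tau=\eta/V$. Let $\Pi$ be a Poisson process with intensity $\tau\mu$, and let $X\sim P$ be independent of it, with density $f\le1$. The Mecke identity [24, Theorem 4.1] states that, for measurable $\Phi\ge0$,
$$E\Big[\Phi(\Pi)\sum_{z\in\Pi}f(z)\Big]=\tau\int E\,\Phi(\Pi+\delta_x)\,f(x)\,d\mu(x).$$
Thus $\Pi+\delta_X$ has density $h(\omega)=\tau^{-1}\sum_{z\in\omega}f(z)$ with respect to the law of $\Pi$. Moreover $E\,h(\Pi+\delta_X)\le1+1/\tau\le2/\tau$.

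Take $t=\lceil4\log(2M)/\eta^2\rceil$ independent copies $\omega_i$ of $\Pi+\delta_X$. Estimate $\int g\,dP$ by the average of $\min\{1,\sum_{z\in\omega_i}g(z)\}$. The bias lies in $[0,\eta]$. By Hoeffding's inequality, the error on any one analysis exceeds $2\eta$ with probability at most $(2M)^{-7}\le1/128$.

By Markov's inequality, $\prod_ih(\omega_i)\le1000(2/\tau)^t$ with probability at least $0.999$. Let $W_P$ be the law of $(\omega_i)$ conditioned on this event. It is $(2\eta,0.01)$-good. Its density with respect to $t$ copies of $\Pi$ is at most $1002(2/\tau)^t$. This is (A2), and Theorem 4(i) applies. $\square$

**Example** (Ellipsoids). Let $\mu$ be Lebesgue measure on $\mathbf R^d$. Let $\mathcal G$ contain the indicators of all ellipsoids with rational coefficients and volume at most $V$, where $V\ge2$. Then $v=O(d^2)$. The sample size is polynomial in $d$, $\log M$, $\log V$ and $1/\eta$, with no bound on location or eccentricity.

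No purely private release is simultaneously accurate for this family at any accuracy below $1/2$. Indeed, uniform laws on infinitely many disjoint ellipsoids would give infinitely many disjoint success events. Each would have probability at least $\frac34e^{-\alpha n}$ under a fixed database.

### 4.2 A lower bound for all histogram releases

A *histogram release* draws a public seed $\rho$ independently of the data. The seed determines a partition $h_\rho:\mathcal X\to\{1,\dots,K\}$ and a private map $T_\rho$ on $\{1,\dots,K\}^n$. The output is $\rho$ together with $T_\rho(h_\rho(x_1),\dots,h_\rho(x_n))$. The number $K$ may be any finite number. The perturbed and thresholded histograms of [1] are special cases, with any subsequent inference procedure.

**Theorem 12.** *For each integer $\Delta\ge16$, there are a countable space $\mathcal X$ and a countable family of $\Delta$-point subsets with the following properties. The model consists of all laws on $\mathcal X$, the parameters are the probabilities of the subsets, and the accuracy is $1/4$.*

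*(i) There is an $\alpha$-differentially private release from $C(\log\Delta\,\log\log\Delta)^2/\alpha$ records.*

*(ii) Every $(\alpha,\delta)$-differentially private histogram release with $n\delta\le1/32$ needs $n\ge\sqrt\Delta/(64\alpha)$ records.*

*Proof.* We use lines over a finite field, as in [11], and attach random signs to them. For a prime $q>\Delta$, let
$$\mathcal X_q=\{1,\dots,\Delta\}\times\{\pm1\}\times\mathbf F_q .$$
For each of the $q^2$ affine maps $a:\mathbf F_q\to\mathbf F_q$ and each $\sigma\in\{\pm1\}^\Delta$, put
$$A(a,\sigma)=\{(i,\sigma_i,a(i)):1\le i\le\Delta\}.$$
For a partition $h:\mathcal X_q\to\{1,\dots,q\}$, let $c_h(a)$ be the array of the $2\Delta$ labels $h(i,\pm1,a(i))$.

For all large $q$, there are signs $\sigma(a)$ such that, for every $h$, every array $c$ and every $\sigma$,
$$\Big|\#\{a:c_h(a)=c,\ \sigma(a)=\sigma\}-2^{-\Delta}\#\{a:c_h(a)=c\}\Big|\le q^{7/4}. \tag{10}$$
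To see this, choose the $\sigma(a)$ independently and uniformly. By Hoeffding's inequality, each constraint fails with probability at most $2\exp(-2q^{3/2})$. There are only $\exp(O(\Delta q\log q))$ constraints.

Let $\mathcal X$ be the disjoint union of these spaces $\mathcal X_q$. The family consists of all the sets $A(a,\sigma(a))$. Two such sets share at most one point, so the VC dimension is at most 2. Corollary 11, with counting measure, $V=\Delta$, $M=1$ and $\eta=1/24$, proves (i).

For (ii), we may assume $4\alpha n\le\Delta$. Fix $\rho$ and an array $c$ with labels in $\{1,\dots,K\}$. Let $\mu_\sigma$ be the law of $T_\rho$ on $n$ independent labels $c(I,\sigma_I)$, where $I$ is uniform on $\{1,\dots,\Delta\}$. Flipping one sign affects each record with probability $1/\Delta$. For a single record, this changes the probability $x$ of an event to at most $(1+2\alpha/\Delta)x+\delta/\Delta$. Iterating over the records shows that Lemma 7 applies to uniform $\sigma$, with $\tau=4\alpha n/\Delta$ and $\delta'=2n\delta/\Delta$. Writing $t_\rho(c,\sigma)=\mathrm{TV}(\mu_\sigma,\mu_{-\sigma})$, we obtain
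$$E_\sigma\,t_\rho(c,\sigma)\le16\alpha n/\sqrt\Delta+8n\delta .$$
For $q\ge K$, (10) now gives
$$q^{-2}\sum_at_\rho\big(c_{h_\rho}(a),\sigma(a)\big)\le16\alpha n/\sqrt\Delta+8n\delta+2^\Delta K^{2\Delta}q^{-1/4}. \tag{11}$$

The uniform laws on $A(a,\sigma(a))$ and $A(a,-\sigma(a))$ give the first of these sets probabilities 1 and 0. Accuracy therefore requires $E_\rho\,t_\rho(c_{h_\rho}(a),\sigma(a))\ge1/2$ for every $a$. Average (11) over $\rho$ and let $q\to\infty$. This yields $1/2\le16\alpha n/\sqrt\Delta+1/4$, which is (ii). $\square$

## 5 Further Discussions

Up to polynomial factors, Theorem 4 separates the cost of a purely private release into a statistical part and a compression part. The sampling model enters only through $s$. The length $b$ depends only on which sequences of parameter values can occur. A private release in one model therefore yields one in any other model with the same parameter values, at polynomial cost and a constant loss in accuracy, provided the parameters can be estimated simultaneously there. For instance, a release for directly observed data transfers to data with measurement error whenever the non-private deconvolution problem satisfies (A1).

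The results have three limitations. First, they do not identify exact convergence rates. Remark 9 leaves a factor $b\log^2(2b)$ between (2) and the lower bound, and we do not know whether $O(sb/\alpha)$ records always suffice. Second, the fits in (4) are convex programs of possibly infinite dimension, so an efficient implementation would need further structure. Third, the guarantee applies to an analysis chosen independently of the release. Using $O(\log k)$ releases on disjoint data, combined as in Section 3.2, handles any $k$ such analyses together. Analyses chosen after inspecting earlier answers are not covered, and characterizing their cost remains open.
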